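\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\rB}{\mathrm{B}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\E}{\mathrm{e}}
\newcommand{\I}{\mathrm{i}}
\newcommand{\D}{\,\mathrm{d}}
\DeclareMathOperator{\Av}{Av}

\title{Sharp dimension-free perturbation theorems for sampling bandlimited functions with derivatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a set of sampling, with bounds $A<B$, for functions bandlimited to a subset of the Euclidean unit ball. We ask how far its points can be moved if the function and its derivatives up to order $k$ are measured at the new points, and the lower frame bound must not degenerate with the dimension. For fixed $A/B$ the answer is $k/2+O(k^{1/3})$, whereas the perturbation theorem of Adcock, Gataric and Hansen allows at most $\log 2$. We also find the sharp slope when $A/B$ decays exponentially in $k$, and the exact radius for $k=0$ and $k=1$.

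The matching examples are separated sets of sampling for the full ball in high dimensions. For $k=0$ they show that the classical radius $\log(1+\sqrt{A/B})$ is the best dimension-free one: beyond it, a perturbation can destroy uniqueness. For $k\geq1$ they make the lower frame bound arbitrarily small.
\end{abstract}

\noindent\textbf{AMS:} 42C15, 94A20, 41A10

\section{Introduction}

In this paper we study sensors that cannot be placed at their intended positions, but that record derivatives as well as values at the known positions they do occupy. The extra data should compensate for some displacement. Our purpose is to find how much, in a form that holds in all dimensions at once.

\subsection{Perturbations of sets of sampling}

Let $\rB(\Omega)$ be the space of $f\in \mathrm{L}^2(\R^d)$ with $\hat f$ supported in a compact set $\Omega$. After a dilation, we assume throughout that $\Omega$ lies in the closed Euclidean unit ball $\cB^d$. Points $x_n$ with weights $\mu_n>0$ form a \textit{set of sampling} if, for some $A,B>0$,
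\begin{equation}\label{samp}
A\|f\|^2\leq\sum_n\mu_n|f(x_n)|^2\leq B\|f\|^2,\quad\forall f\in\rB(\Omega).
\end{equation}
A Taylor series argument going back to Duffin and Eachus \cite{DE} and Duffin and Schaeffer \cite{DS} shows that this property survives displacements of length at most $\epsilon$ whenever
\begin{equation}\label{classical}
\epsilon<\log\big(1+\sqrt{A/B}\big).
\end{equation}
On the line this is not optimal, by Kadec's theorem \cite{Kadec} and its extension to frames \cite{Balan}. Recent univariate results for disconnected spectra are given in \cite{ABM,AA}. For cubes, Sun and Zhou \cite{SZ} extended Kadec's method, and Bailey \cite{Bailey} showed that their radius and the Taylor radius agree asymptotically in high dimensions. These multivariate results are sufficient conditions. We know of no earlier example that matches \eqref{classical} for the ball.

\subsection{Derivatives sampling}

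Adcock, Gataric and Hansen \cite{AGH} gave multivariate gap conditions for sampling with $k$ derivatives, in which the permitted gap is linear in $k$. Sharp univariate density conditions were later obtained in \cite{GRS}; see also \cite{Selvan}. Gap conditions do not give a dimension-free perturbation radius, since the gaps of a set of sampling can grow with $d$. For instance, $\pi\Z^d$ satisfies \eqref{samp} with $A=B$ and has covering radius $\pi\sqrt d/2$.

In \cite[\S3.4]{AGH} it is shown that \eqref{classical} also suffices for sampling with derivatives, with arbitrary positive weights. This condition is dimension-free, but it does not improve with $k$. The authors suggest in \cite[\S5]{AGH} that their perturbation theorem can be improved. We determine how far.

\subsection{Related extremal problems}

Our analysis leads to a polynomial extremal problem with Poisson weights. Its one-sided version is Selberg's model sieve problem \cite{Selberg}, studied further by Brady \cite{Brady}, where the ratio $1/2$ and a cube-root correction also occur. The polynomial in Corollary \ref{c:explicit} is Selberg's, and the alternating signs in Lemma \ref{l:parity} are those of his parity example. The Bessel symbol and the Wiener--Hopf argument in Lemma \ref{l:WH} are familiar from work on Toeplitz determinants \cite{BDJ,BW}. A related weighted approximation problem is treated in \cite{PV}. We do not use the results of these works.

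\subsection{Main results of the paper}

Section \ref{s:pert} contains the perturbation results. Theorem \ref{t:suff} gives a sufficient condition with explicit dimension-free frame bounds. Our main result, Theorem \ref{t:main}, shows that the optimal dimension-free radius is $k/2+O(k^{1/3})$ for fixed $A/B<1$. It also gives exact values. For example, as $A/B\to1$, measuring gradients raises the radius from $\log2=0.6931\ldots$ to $1.2897\ldots$. Theorem \ref{t:zero} shows that, for $k=0$ and $A<B$, uniqueness can fail on a high-dimensional ball just beyond \eqref{classical}.

Corollary \ref{c:AGH} treats the setting of \cite{AGH}, in which derivatives are also measured before the perturbation. With arbitrary weights, \eqref{classical} is the best dimension-free condition for every $k$ and $A<B$. With the weights $\mu_n/\alpha!$ and fixed $A/B<1/\E$, the best radius is again $k/2+O(k^{1/3})$. Proposition \ref{p:fixed} shows that the factor $1/2$ is a high-dimensional effect, since in fixed dimension every slope below $1$ is admissible.

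All examples come from Theorem \ref{t:real}, which is proved in Section \ref{s:ball}. It turns a univariate entire function with a multiple zero into an unstable set of sampling for the ball.

\section{Preliminaries}

We write $|\cdot|$ for the Euclidean norm of a vector or tensor, $\|\cdot\|$ for the $\mathrm{L}^2$-norm, and $\hat f(\omega)=\int f(x)\E^{-\I\omega\cdot x}\D x$. The tensor of all $d^j$ partial derivatives of order $j$ is $\nabla^jf$. The letter $C$ denotes absolute constants.

For a countable family $X$ of points $x_n$ and weights $\mu_n$, put $\|F\|_X^2=\sum_n\mu_n|F(x_n)|^2$ and
\[
S_k(f;X)=\sum_{j=0}^k\frac{\|\nabla^jf\|_X^2}{j!}=\sum_n\sum_{|\alpha|_1\leq k}\frac{\mu_n}{\alpha!}|D^\alpha f(x_n)|^2 .
\]
An \textit{$\epsilon$-perturbation} $\tilde X$ of $X$ has the same weights and points $\tilde x_n$ with $|\tilde x_n-x_n|\leq\epsilon$. The upper bound in \eqref{samp} implies
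\begin{equation}\label{bessel}
\|\nabla^jf\|_X\leq\sqrt B\|f\|,\qquad\|\nabla^jf\|_{\tilde X}\leq\E^{\epsilon}\sqrt B\|f\|,\qquad j\geq0.
\end{equation}
For the first inequality, apply \eqref{samp} to each component and use $|\omega^{\otimes j}|\leq1$ on $\Omega$. The second follows by Taylor expansion. Hence only lower frame bounds are in question.

For a Laurent series $U(x)=\sum U_nx^n$, let $\|U\|_1$ and $\|U\|_2$ be the $\ell^1$- and $\ell^2$-norms of its coefficients. The first is submultiplicative. The Cauchy--Schwarz inequality with weights $M^2+n^2$ gives Carlson's inequality
\begin{equation}\label{carlson}
\|U\|_1\leq C\big(M^{1/2}\|U\|_2+M^{-1/2}\|xU'\|_2\big),\qquad M\geq1.
\end{equation}
Finally, we recall some facts about Bessel functions \cite{Watson}. For $t>0$, the function
\[
\psi(x)=\E^{t(x-1/x)}=\sum_{n\in\Z}J_nx^n,\qquad J_n=J_n(2t),
\]
has modulus one on the unit circle, so $\sum J_n^2=1$. Moreover,
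\begin{equation}\label{Jfacts}
nJ_n=t(J_{n-1}+J_{n+1}),\qquad|J_n|\leq\E^{2t\sinh\lambda-n\lambda},\quad\lambda>0.
\end{equation}
Debye's formula gives, for fixed $\lambda>0$,
\begin{equation}\label{debye}
J_n(n/\cosh\lambda)=\E^{-n(\lambda-\tanh\lambda)+o(n)},\quad n\to\infty.
\end{equation}

\section{Perturbation with derivatives}\label{s:pert}

\subsection{A sufficient condition}

For $t>0$, define
\begin{equation}\label{Edef}
E_k(t)=\min\Big\{\sum_{\ell\geq1}|p(\ell)|\frac{t^\ell}{\ell!}\ :\ p\text{ a real polynomial},\ \deg p\leq k,\ p(0)=1\Big\}.
\end{equation}
If $p(\ell)=\sum_jp_j\binom{\ell}{j}$ and $P(x)=\sum_jp_j(tx)^j/j!$, then $P(x)\E^{tx}=\sum_\ell p(\ell)(tx)^\ell/\ell!$. Thus $E_k(t)$ is also the minimum of $\|P\E^{tx}-1\|_1$ over real polynomials $P$ of degree at most $k$ with $P(0)=1$.

\begin{theorem}\label{t:suff}
Suppose that $X$ satisfies \eqref{samp} and that $E_k(\epsilon)<\sqrt{A/B}$. Then every $\epsilon$-perturbation $\tilde X$ satisfies
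\[
\frac{\big(\sqrt A-E_k(\epsilon)\sqrt B\big)^2}{4\E^{2\epsilon}k!}\|f\|^2\leq S_k(f;\tilde X)\leq\E^{2\epsilon+1}B\|f\|^2,\quad\forall f\in\rB(\Omega).
\]
\end{theorem}

\begin{proof}
Let $p$ and $P$ attain the minimum for $t=\epsilon$. Write $\tilde x_n=x_n+\tau u$ with $|u|=1$ and $0\leq\tau\leq\epsilon$. Fix $i\geq0$ and set $\phi(s)=\nabla^if(x_n+su)$. Expanding at $0$ gives
\[
\sum_{j=0}^kp_j\frac{\tau^j}{j!}\phi^{(j)}(\tau)=\phi(0)+\sum_{\ell\geq1}p(\ell)\frac{\tau^\ell}{\ell!}\phi^{(\ell)}(0).
\]
Since $|\phi^{(j)}(s)|\leq|\nabla^{i+j}f(x_n+su)|$, Minkowski's inequality and \eqref{bessel} yield
\begin{equation}\label{key}
\|\nabla^if\|_X\leq\|P\|_1\max_{j\leq k}\|\nabla^{i+j}f\|_{\tilde X}+E_k(\epsilon)\sqrt B\|f\|.
\end{equation}
Also $\|P\|_1\leq\|\E^{-\epsilon x}\|_1\|P\E^{\epsilon x}\|_1\leq2\E^\epsilon$. The case $i=0$ gives the lower bound, and \eqref{bessel} gives the upper bound.
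\end{proof}

The following explicit condition reduces to \eqref{classical} when $k=0$.

\begin{corollary}\label{c:explicit}
The condition $E_k(\epsilon)<\sqrt{A/B}$ holds if
\[
\E^\epsilon<\big(1+\sqrt{A/B}\big)\sum_{j\leq k/2}\frac{\epsilon^j}{j!}.
\]
\end{corollary}

\begin{proof}
The Charlier polynomials $c_j$ satisfy $\deg c_j=j$, $c_j(0)=1$ and $\sum_{\ell\geq0} c_i(\ell)c_j(\ell)\epsilon^\ell/\ell!=\delta_{ij}\E^\epsilon j!/\epsilon^j$. Let $Y=\sum_{j\leq k/2}\epsilon^j/j!$ and $p=\big(Y^{-1}\sum_{j\leq k/2}c_j\epsilon^j/j!\big)^2$. Then \eqref{Edef} gives $E_k(\epsilon)\leq\E^\epsilon/Y-1$.
\end{proof}

For $A=B$ this permits $\epsilon=1.67$, $2.67$ and $3.67$ when $k=2$, $4$ and $6$, respectively.

\subsection{The optimal radius}

\begin{definition}\label{d:rho}
For $0<\kappa<1$, let $\rho_k(\kappa)$ be the supremum of those $\epsilon\geq0$ for which there is $c>0$ with the following property. For every $d$, every compact $\Omega\subseteq\cB^d$, every $X$ satisfying \eqref{samp} with $A/B\geq\kappa^2$, and every $\epsilon$-perturbation $\tilde X$,
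\begin{equation}\label{uniform}
S_k(f;\tilde X)\geq cA\|f\|^2,\quad\forall f\in\rB(\Omega).
\end{equation}
\end{definition}

We call $X$ \textit{regular} if it is a finite union of distinct cosets of a lattice and all its weights are equal. Such a set is separated. Put
\[
T_k(t)=\frac1{k!}\int_0^ts^k\E^s\D s .
\]
We can now state the main result.

\begin{theorem}\label{t:main}
Let $0<\kappa<1$.
\begin{itemize}
\item[(a)] For every $k\geq1$,
\[
\frac k2-Ck^{1/3}\log\frac2\kappa\ \leq\ \rho_k(\kappa)\ \leq\ \frac k2+3k^{1/3}\log\frac2{1-\kappa}.
\]
\item[(b)] For fixed $\lambda>0$, we have $\rho_k\big(\E^{-k(\lambda-\tanh\lambda)}\big)\sim k/(2\cosh\lambda)$ as $k\to\infty$.
\item[(c)] If $\kappa<T_k(\log2)$, then $\rho_k(\kappa)=T_k^{-1}(\kappa)$. In particular, $\rho_0(\kappa)=\log(1+\kappa)$ for all $\kappa$.
\item[(d)] If $\kappa\geq T_1(\log2)=2\log2-1$, then $\rho_1(\kappa)$ is the positive root of $1+t-(1-t/2)\E^t=\kappa$.
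\end{itemize}
All four statements remain true if Definition \ref{d:rho} is restricted to $\Omega=\cB^d$ and regular $X$.
\end{theorem}

For $k=0$ the failure is exact.

\begin{theorem}\label{t:zero}
Let $0<\kappa<1$ and $\epsilon>\log(1+\kappa)$. For all large $d$ there are a regular set of sampling $X$ for $\rB(\cB^d)$ with $A/B\geq\kappa^2$, and a nonzero $f\in\rB(\cB^d)$ that vanishes on an $\epsilon$-perturbation of $X$.
\end{theorem}

In \cite{AGH}, the bounds $A,B$ refer to the sum $\sum_n\sum_{|\alpha|_1\leq k}\mu_{n,\alpha}|D^\alpha f(x_n)|^2$, and the same sum is used after the perturbation. In that setting we obtain the following.

\begin{corollary}\label{c:AGH}
Define the optimal radius as in Definition \ref{d:rho}, but with this sum in both \eqref{samp} and \eqref{uniform}.
\begin{itemize}
\item[(i)] If all positive weights $\mu_{n,\alpha}$ are allowed, the radius is $\log(1+\kappa)$ for every $k\geq0$ and $0<\kappa<1$.
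\item[(ii)] If $\mu_{n,\alpha}=\mu_n/\alpha!$ and $0<\kappa<\E^{-1/2}$ is fixed, the radius is $k/2+O(k^{1/3})$.
\end{itemize}
\end{corollary}

The proofs are given in \S\ref{ss:proofs}, after two univariate lemmas.

\subsection{The transition at $k=2t$}

\begin{lemma}\label{l:WH}
\textnormal{(i)} There is an absolute constant $C_1>0$ such that $E_k(t)\leq\E^{C_1-s}$ whenever $t\geq1$, $s\geq C_1$ and $k\geq2t+st^{1/3}$.

\textnormal{(ii)} For fixed $\lambda>0$, we have $E_k\big(k/(2\cosh\lambda)\big)\leq\E^{-k(\lambda-\tanh\lambda)+o(k)}$.
\end{lemma}

\begin{proof}
We work with real Laurent series of finite $\|\cdot\|_1$-norm. Let $\theta_n\in[0,1]$ with $\theta_n=1$ for $n>k$. Let $\Theta$ multiply the $n$th coefficient by $\theta_n$, and put $LV=\psi^{-1}\Theta(\psi V)$. We claim that
\begin{equation}\label{claim}
\eta:=\sup_{j\geq0}\|Lx^{-j}\|_1<1\quad\Longrightarrow\quad E_k(t)\leq\frac\eta{1-\eta}.
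\end{equation}
Let $\Pi$ retain the powers $x^n$ with $n\leq0$. On the range of $\Pi$ the operator $L$ has norm $\eta$. Hence $V=1+\Pi LV$ has a solution in that range with $\|V\|_1\leq1/(1-\eta)$. Then
\[
Q=V-LV=1-(I-\Pi)LV
\]
is a power series with $Q(0)=1$ and $\|Q-1\|_1\leq\eta/(1-\eta)$. The series $\psi Q=(I-\Theta)(\psi V)$ has no powers above $k$, so neither has $\E^{t/x}\psi Q=\E^{tx}Q$. The latter is therefore a polynomial of degree at most $k$. Replacing $x$ by $-x$ proves \eqref{claim}.

Note that $\|Lx^{-j}\|_1=\|\psi^{-1}U\|_1$, where $U=\sum_n\vartheta_nJ_nx^n$ and $\vartheta_n=\theta_{n-j}$.

For (ii), take $\theta_n=0$ for $n\leq k$. By \eqref{carlson}, $\|\psi^{-1}\|_1\leq C(1+t)$. Hence $\eta\leq C(1+t)\sum_{n>k}|J_n|$, and \eqref{Jfacts} gives the result.

For (i), put $M=t^{1/3}$. Choose $\theta_n=0$ for $n\leq k-M$, with first and second differences bounded by $C/M$ and $C/M^2$. At $x=\E^{1/M+\I y}$, $|y|\leq\pi$, we have
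\[
|\psi(x)|\leq C\E^{2t/M-2M^2(1-\cos y)},\qquad|x-1/x|\leq C(M^{-1}+|y|).
\]
Apply Parseval's identity on this circle to $\psi$ and to $(x-1/x)\psi$. Since $k-2M\geq2t+(s-2)M$, we get
\begin{equation}\label{tails}
\sum_{n\geq k-2M}J_n^2\leq\frac{C\E^{-2s}}M,\qquad\sum_{n\geq k-2M}(J_{n+1}-J_{n-1})^2\leq\frac{C\E^{-2s}}{M^3}.
\end{equation}
In particular, $\|\psi^{-1}U\|_2=\|U\|_2\leq C\E^{-s}M^{-1/2}$. Next,
\[
x(\psi^{-1}U)'=\psi^{-1}\big(xU'-t(x+1/x)U\big).
\]
By the recurrence in \eqref{Jfacts}, the $n$th coefficient of the expression in parentheses is
\[
-t(\vartheta_{n+1}-2\vartheta_n+\vartheta_{n-1})J_{n+1}-t(\vartheta_n-\vartheta_{n-1})(J_{n+1}-J_{n-1}).
\]
It vanishes for $n<k-2M$. As $t=M^3$, \eqref{tails} gives $\|x(\psi^{-1}U)'\|_2\leq C\E^{-s}M^{1/2}$. Now \eqref{carlson} yields $\eta\leq C\E^{-s}$, and (i) follows from \eqref{claim}.
\end{proof}

\begin{lemma}\label{l:parity}
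Let $k\geq1$, $s\geq1$, $t=k/2+sk^{1/3}$ and $\eta=\E^{1/10-2s/5}$. There is a real entire function $\phi$ with a zero of order at least $k+1$ at $t$ such that
\[
|\phi^{(\ell)}(0)-(-1)^\ell|\leq\eta,\quad\forall\ell\geq0.
\]
\end{lemma}

\begin{proof}
Let $Q=P\E^{tx}$ with $P$ real, $\deg P\leq k$ and $\|Q\|_1=1$. Then $|Q|\leq1$ on the closed unit disc. The function $x^{-k}P(x)\E^{t/x}=x^{-k}Q/\psi$ is holomorphic for $|x|\geq1$, including at infinity. By the maximum principle it is bounded by $1$ there. Hence
\[
\log|Q(-\E^w)|\leq\begin{cases}\operatorname{Re}(kw-2t\sinh w),&\operatorname{Re}w\geq0,\\0,&\operatorname{Re}w\leq0.\end{cases}
\]
We average over the circle $|w|=k^{-1/3}$, on which $|\sinh w-w|\leq1/(5k)$. Subharmonicity gives
\[
\log|Q(-1)|\leq-\frac{2t-k}{\pi k^{1/3}}+\frac t{5k}\leq-\frac{2s}\pi+\frac1{10}+\frac s5\leq\log\eta.
\]
By the Hahn--Banach theorem there are real $b_\ell$ with $|b_\ell|\leq\eta$ such that $\sum b_\ell Q_\ell=Q(-1)$ for all such $Q$. Define $\phi$ by $\phi^{(\ell)}(0)=(-1)^\ell-b_\ell$. Taking $Q$ proportional to $x^j\E^{tx}$ shows that $\phi^{(j)}(t)=0$ for $j\leq k$.
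\end{proof}

\subsection{Proofs of the main results}\label{ss:proofs}

The upper bounds on $\rho_k$ rest on the next theorem, whose proof we defer to Section \ref{s:ball}.

\begin{theorem}\label{t:real}
Let $k\geq0$, $0<\kappa<\kappa_1\leq1$ and $0<t<\epsilon$. Let $\phi(s)=\sum a_\ell s^\ell/\ell!$ be a random entire function. Assume that the $a_\ell$ are real, are all bounded by one deterministic constant, and satisfy
\[
\kappa_1^2\leq\Ex a_\ell^2\leq1,\quad\forall\ell\geq0.
\]
\begin{itemize}
\item[(a)] Suppose that $\phi$ always vanishes to order at least $k+1$ at some point of $[-t,t]$, and let $\eta>0$. For all large $d$ there are a regular set of sampling $X$ for $\rB(\cB^d)$ with $A/B\geq\kappa^2$, an $\epsilon$-perturbation $\tilde X$, and a nonzero $f\in\rB(\cB^d)$ with $S_k(f;\tilde X)\leq\eta A\|f\|^2$.
\item[(b)] If $k=0$ and $\phi$ is deterministic with $\phi(0)\phi(t)<0$, the same holds with $\eta=0$.
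\end{itemize}
\end{theorem}

Under the hypotheses of part (a) we thus have $\rho_k(\kappa)\leq t$. In the other direction, Theorem \ref{t:suff} gives $\rho_k(\kappa)\geq t$ whenever $E_k(t)<\kappa$.

\begin{proof}[Proof of Theorem \ref{t:main}]
(a) Let $s=C_1+\log(2/\kappa)$ and $t=k/2-sk^{1/3}$. If $t\geq1$, Lemma \ref{l:WH}(i) gives $E_k(t)\leq\kappa/2$. In all cases, therefore, $\rho_k(\kappa)\geq t-1$.

For the upper bound, use Lemma \ref{l:parity} with $s=3\log(2/(1-\kappa))$, so that $\eta\leq(1-\kappa)/2$. Theorem \ref{t:real} applies to $\phi/(1+\eta)$ with $\kappa_1=(1-\eta)/(1+\eta)>\kappa$.

(b) The function $\lambda-\tanh\lambda$ is strictly increasing. The lower bound follows from Lemma \ref{l:WH}(ii), applied to any $\lambda'>\lambda$. For the upper bound, let $0<\lambda'<\lambda$ and $t=(k+1)/(2\cosh\lambda')$. With independent uniform signs $\xi_n$, put
\[
a_\ell=\sum_{n>k}\xi_nJ_{n-\ell}.
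\]
Then $|a_\ell|\leq\|\psi\|_1$ and $J_{k+1}^2\leq\Ex a_\ell^2\leq1$. Moreover, $\phi^{(j)}(-t)=\sum_{n>k}\xi_nV_n$, where
\[
V=\psi\,x^j\E^{-tx}=x^j\E^{-t/x}.
\]
This sum vanishes for $j\leq k$. By \eqref{debye}, $J_{k+1}>\E^{-k(\lambda-\tanh\lambda)}$ for large $k$, so Theorem \ref{t:real} applies. Now let $\lambda'\to\lambda$.

(c) The polynomial $p(\ell)=\prod_{i=1}^k(1-\ell/i)$ gives $E_k(t)\leq\sum_{\ell>k}\binom{\ell-1}kt^\ell/\ell!=T_k(t)$. Conversely, let $T_k^{-1}(\kappa)<t\leq\log2$ and
\[
\phi(s)=\frac1{k!}\int_t^s(s-y)^k\E^y\D y.
\]
This function vanishes to order $k+1$ at $t$. It has $a_\ell=1$ for $\ell>k$ and $|a_\ell|=T_{k-\ell}(t)$ for $\ell\leq k$. Since $\kappa<T_k(t)\leq\dots\leq T_0(t)\leq1$, Theorem \ref{t:real} applies.

(d) For $p(\ell)=1-\ell/2$, the sum in \eqref{Edef} equals $W(t)=1+t-(1-t/2)\E^t$. So $W$ is strictly increasing for $t>0$, and $E_1\leq W$. We have $W(\log2)=2\log2-1$ and $W(t_1)=1$ at $t_1=1.2897\ldots$. For $W^{-1}(\kappa)<t\leq t_1$, let
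\[
\phi_0(s)=W(t)-s+b\frac{s^2}2+\sum_{\ell\geq3}\frac{s^\ell}{\ell!},\qquad b=\frac{2+t-\E^t}t .
\]
Then $\phi_0(t)=\phi_0'(t)=0$. Also $|b|\leq1$, because $2\leq\E^t\leq2+2t$. Let $\phi$ equal $\sqrt2\phi_0$ or $\sqrt{2(1-b^2)}\,s^2/2$, each with probability $1/2$. Both functions vanish to order at least two at a point of $[0,t]$. Moreover, $\Ex a_0^2=W(t)^2$ and $\Ex a_\ell^2=1$ for $\ell\geq1$. Theorem \ref{t:real} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:zero}]
Choose $\kappa_1\in(\kappa,1)$ and $t$ with $\log(1+\kappa_1)<t<\epsilon$. Apply Theorem \ref{t:real}(b) to $\phi(s)=\E^s-1-\kappa_1$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:AGH}]
(i) The lower bound is the theorem of \cite[\S3.4]{AGH}, which gives the perturbed lower frame bound $(\sqrt A-(\E^\epsilon-1)\sqrt B)^2$ under \eqref{classical}. For $\epsilon>\log(1+\kappa)$, take $X$, $\tilde X$ and $f$ from Theorem \ref{t:zero} with a slightly larger $\kappa$. Set $\mu_{n,\alpha}=\mu_nh^{|\alpha|_1}/\alpha!$. By \eqref{bessel}, the unperturbed sum has bounds $A$ and $\E^hB$, while the perturbed sum for $f$ is at most $(\E^h-1)\E^{2\epsilon}B\|f\|^2$. Let $h\to0^+$.

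(ii) If \eqref{samp} holds, then $S_k(\cdot;X)$ has bounds $A$ and $\E B$. So the radius is at most $\rho_k(\sqrt\E\kappa)$. Conversely, let $S_k(\cdot;X)$ have bounds $A,B$ with $A/B\geq\kappa^2$. Then \eqref{bessel} holds. Fix $l$ with $\sum_{j>l}1/j!\leq\kappa^2/2$, and let $k>l$. We have $S_l(f;X)\geq A\|f\|^2/2$, so $\|\nabla^if\|_X^2\geq A\|f\|^2/(2\E)$ for some $i\leq l$. By \eqref{key}, with $k-l$ in place of $k$, a uniform lower bound follows if $E_{k-l}(\epsilon)<\kappa/\sqrt{2\E}$. Lemma \ref{l:WH}(i) permits $\epsilon=k/2-O(k^{1/3})$.
\end{proof}

\subsection{The case of fixed dimension}

\begin{proposition}\label{p:fixed}
Fix $d$ and $\kappa,\tau\in(0,1)$. For all large $k$ there is $c>0$ such that \eqref{uniform} holds for every $\tau k$-perturbation of every $X$ in $\R^d$ satisfying \eqref{samp} with $A/B\geq\kappa^2$.
\end{proposition}

\begin{proof}
Choose $1<b<2$ with $\tau b<1$. On $[-b,b]$, the $n$th Chebyshev coefficient of $\E^{-\I\tau kx}$ has modulus at most $2|J_n(\tau bk)|$. Let $P$ be the partial sum of degree $k$. By \eqref{Jfacts} the omitted coefficients are exponentially small, so $q=1-P\E^{\I\tau kx}$ tends to zero in $C^{d+1}[-b,b]$.

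For $|y|\leq\tau k$, multiply $\omega\mapsto q(y\cdot\omega/(\tau k))$ by a fixed smooth cutoff that equals $1$ on $\cB^d$ and is supported in $b\cB^d$. The Fourier coefficients $c_j(y)$ of the product on $[-\pi,\pi]^d$ satisfy $\sum_j\sup_y|c_j(y)|=o(1)$. With $y_n=\tilde x_n-x_n$,
\[
f(x_n)-\Big[P\Big(\frac{-\I y_n\cdot\nabla}{\tau k}\Big)f\Big](\tilde x_n)=\sum_{j\in\Z^d}c_j(y_n)f(x_n+j).
\]
Hence $\|f\|_X\leq\|P\|_1\max_{j\leq k}\|\nabla^jf\|_{\tilde X}+o(1)\sqrt B\|f\|$, which gives the result.
\end{proof}

\section{Unstable sets of sampling for the ball}\label{s:ball}

\subsection{Setup}

We now prove Theorem \ref{t:real}. First we choose nearly orthogonal frequencies, and phases for which the corresponding exponential sum imitates $\phi$ along a line. Then we lift the frequencies to a lattice that meets every unit ball in a very simple set. The second step is what gives a sampling inequality for the whole ball.

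The data $k$, $t$ and $\phi$ are fixed. The construction depends on an integer $r\to\infty$, and all $o(1)$ terms are deterministic and uniform in the remaining variables. Let $G=\mathbb F_2^r$, $N=2^r$ and $m=r^2$, and let $\mathbb T$ be the unit circle. For $w\in\mathbb T^G$ and $\nu\in\Z^G$, write $w^\nu=\prod_gw(g)^{\nu_g}$. With $e_g$ the standard basis of $\R^G$, put
\[
\Sigma=\{0\}\cup\{\pm e_g:g\in G\}.
\]

\subsection{Frequencies and phases}

\begin{lemma}\label{l:phases}
For large $r$ there are unit vectors $\omega_g\in\R^m$, $g\in G$, and distinct $w_1,\dots,w_R\in\mathbb T^G$ with the following properties, where $\Av$ denotes the average over $q=1,\dots,R$.
\begin{itemize}
\item[(i)] $\omega_g\cdot\omega_h=o(1)$ for $g\neq h$.
\item[(ii)] $\Av w_q^\nu=o(1)$ for $0<|\nu|^2\leq4$.
\item[(iii)] The matrix $(\Av w_q^{\nu-\nu'})_{\nu,\nu'\in\Sigma}$ has its eigenvalues in $[\kappa_1^2-o(1),1+o(1)]$.
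\item[(iv)] For each $q$ there are a realization $\phi_q$ of $\phi$, a unit vector $u_q$ and a root $\zeta_q$ of $\zeta^4=-1$ such that $F_q(y)=N^{-1/2}\sum_gw_q(g)\E^{\I\omega_g\cdot y}$ satisfies
\[
\big|\nabla^jF_q(su_q)-\zeta_q\phi_q^{(j)}(s)u_q^{\otimes j}\big|=o(1),\qquad j\leq k,\ |s|\leq t.
\]
\end{itemize}
\end{lemma}

\begin{proof}
\textit{Frequencies.} We use the standard random construction of a small-bias linear code. Choose independent uniform characters $\chi_1,\dots,\chi_m:G\to\{\pm1\}$, and put $\chi_S=\prod_{i\in S}\chi_i$. Let $K=\lfloor\sqrt r\rfloor$. The number $D$ of sets $S$ with $|S|\leq K$ is at most $(m+1)^K=N^{o(1)}$. With probability at least $1-D^2/N$, the corresponding characters are distinct. Call this family $\mathcal L$.

By Hoeffding's inequality, $|m^{-1}\sum_i\chi_i(g)|\leq r^{-1/4}$ for all $g\neq0$, except with probability at most $2N\exp(-r^{3/2}/2)$. Fix characters with both properties and set $\omega_g=m^{-1/2}(\chi_i(g))_{i\leq m}$. This gives (i).

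\textit{Phases.} We use the unitary transform $\hat z(\chi)=N^{-1/2}\sum_gz(g)\chi(g)$. Take $Z$ uniform in $\mathbb T^G$ and independent of $\phi$, and condition on the event
\[
|\hat Z(\chi)|\leq r\quad\text{and}\quad|\widehat{Z^2}(\chi)|\leq r\quad\text{for all }\chi.
\]
By Hoeffding's inequality, its complement has probability at most $8N\E^{-r^2/4}=o(1/N)$. Since $|\hat Z|^2\leq N$, after conditioning we still have
\begin{equation}\label{Zmom}
\Ex|\hat Z(\chi)|^2=1+o(1),\qquad\Ex Z^\nu=o(1)\quad(\nu\neq0).
\end{equation}
Define $\xi:G\to\mathbb C$ by $\hat\xi(\chi_S)=(-\I)^{|S|}a_{|S|}-\hat Z(\chi_S)$ for $|S|\leq K$, and $\hat\xi=0$ off $\mathcal L$. For large $r$ we have $|\hat\xi|\leq2r$ and $|\xi|\leq2rDN^{-1/2}$. Put
\[
z=Z\exp\big(2\I\operatorname{Im}(\xi\bar Z)\big)=Z+\xi-Z^2\bar\xi+\varrho,\qquad|\varrho|\leq2|\xi|^2.
\]
The transform of $Z^2\bar\xi$ is bounded by $2r^2DN^{-1/2}$, and that of $\varrho$ by $8r^2D^2N^{-1/2}$. Hence $z\in\mathbb T^G$, $z=Z+o(1)$ pointwise, and
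\begin{equation}\label{zhat}
\hat z(\chi_S)=(-\I)^{|S|}a_{|S|}+o(1)\quad(|S|\leq K),\qquad\hat z(\chi)=\hat Z(\chi)+o(1)\quad(\chi\notin\mathcal L).
\end{equation}
Finally, choose $h\in G$ and a root $\zeta$ of $\zeta^4=-1$ uniformly and independently of each other and of $(\phi,Z)$. Let $w(g)=\zeta z(g+h)$, so that $\hat w(\chi)=\zeta\chi(h)\hat z(\chi)$. We first verify (ii)--(iv) for this random $w$, with $\Ex$ in place of $\Av$.

\textit{Moments.} Property (ii) follows from \eqref{Zmom} and $z=Z+o(1)$. Since $\Ex\zeta=\Ex\zeta^2=0$, the matrix in (iii) is block diagonal. Its blocks are $1$, the covariance matrix of $w$, and the conjugate of that matrix. Averaging over $h$ gives
\[
\Ex\Big|\sum_gc(g)w(g)\Big|^2=\sum_\chi|\hat c(\chi)|^2\,\Ex|\hat z(\chi)|^2,\qquad c\in\mathbb C^G.
\]
Thus (iii) follows from \eqref{Zmom}, \eqref{zhat} and the hypothesis on $\Ex a_\ell^2$.

\textit{Derivatives.} Let $u=\omega_h$, and let $F_w$ be the exponential sum in (iv) with phases $w$. Then
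\[
\partial_{i_1}\cdots\partial_{i_\ell}F_w(0)=\zeta\,u_{i_1}\cdots u_{i_\ell}\,\I^\ell\,\hat z(\chi_{i_1}\cdots\chi_{i_\ell}).
\]
For $\ell\leq K$, the product of characters lies in $\mathcal L$, where $\hat z$ is bounded independently of $r$. The proportion of index tuples with a repetition is at most $K^2/m=o(1)$, and all $|u_i|$ equal $m^{-1/2}$. So \eqref{zhat} gives
\[
|\nabla^\ell F_w(0)-\zeta a_\ell u^{\otimes\ell}|=o(1),\qquad\ell\leq K.
\]
For every $\ell$ we have $|\nabla^\ell F_w(0)|\leq\max|\hat z|\leq2r$. Since $r\sum_{\ell>K-k}t^\ell/\ell!\to0$, Taylor expansion proves (iv) for every realization.

To finish, take $R$ independent copies of $w$. For large $R$, with positive probability, each of the finitely many empirical moments with $|\nu|^2\leq4$ is within $N^{-2}$ of its expectation. This preserves (ii) and (iii). An arbitrarily small change then makes the copies distinct.
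\end{proof}

\subsection{The lattice}

Fix $0<\beta\leq1/10$, put $\sigma=\sqrt{1-2\beta^2}$, and let $d\geq m+N$. In $\R^d=\R^m\times\R^G\times\R^{d-m-N}$ define
\[
v_g=(\sigma\omega_g,\beta e_g,0),\qquad v(\nu)=\sum_g\nu_gv_g,\quad \nu\in\Z^G .
\]
Integer vectors satisfy $\sum|\nu_g|\leq|\nu|^2$. Hence Lemma \ref{l:phases}(i) gives
\begin{equation}\label{iso}
|v(\nu)|^2=(1-\beta^2)|\nu|^2+o(1)
\end{equation}
whenever $|\nu|$ is bounded independently of $r$. Since $|v(\nu)|\geq\beta|\nu|$, this covers all $\nu$ with $|v(\nu)|\leq2$.

Let $\Gamma$ be the lattice generated by the $v_g$ and by $3+4/\beta^2$ times the standard basis vectors of the first and third factors. It has full rank.

\begin{lemma}\label{l:lattice}
There is an absolute constant $C_0$ such that the following holds for large $r$. The intersection of $\Gamma$ with any closed unit ball is a translate of $v(\mathcal C)$, where $\mathcal C\subset\Z^G$ has diameter at most $2$, and either $\#\mathcal C\leq C_0$ or $\mathcal C$ lies in a translate of $\Sigma$.
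\end{lemma}

\begin{proof}
Suppose that $|v(\nu)+\gamma|\leq2$, where $\gamma$ is an integer combination of the other generators. The middle factor shows that $|\nu|\leq2/\beta$. So $|v(\nu)|\leq4/\beta^2$, and hence $\gamma=0$.

After a translation, a nonempty intersection is therefore $v(\mathcal C)$, where $\mathcal C=\{\nu:|v(\nu)-c|\leq1\}$ for some $c\in\R^d$, and $0\in\mathcal C$. By \eqref{iso}, any $\nu,\nu'\in\mathcal C$ satisfy $|\nu-\nu'|^2\leq4/0.99+o(1)$. Thus $|\nu-\nu'|^2\leq4$.

Each element of $\mathcal C$ now has at most four nonzero entries, and at most $5^4$ elements share a support. The sunflower lemma \cite{ER} states that, for each $l$, every sufficiently large family of sets of size at most four contains $l$ sets whose pairwise intersections all coincide. Apply it to the supports, and then pass to elements that agree on the common intersection. If $\#\mathcal C>C_0$, we obtain
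\[
\nu_0+\nu_1,\ \dots,\ \nu_0+\nu_{400}\in\mathcal C,
\]
where $\nu_1,\dots,\nu_{400}$ have disjoint supports and $1\leq|\nu_i|^2\leq4$.

Let $y$ be the mean of $v(\nu_1),\dots,v(\nu_{400})$, and let $c'=c-v(\nu_0)$. By \eqref{iso}, $|y|^2\leq0.01+o(1)$ and
\[
1\geq\frac1{400}\sum_{i=1}^{400}|v(\nu_i)-c'|^2=\frac1{400}\sum_{i=1}^{400}|v(\nu_i)|^2-|y|^2+|y-c'|^2\geq0.98+|y-c'|^2-o(1).
\]
Hence $|c'|\leq0.1+\sqrt{0.02}+o(1)<1/4$. Every $\nu\in\mathcal C$ then has $|v(\nu-\nu_0)|\leq5/4$. By \eqref{iso}, $|\nu-\nu_0|^2<2$, that is, $\nu\in\nu_0+\Sigma$.
\end{proof}

\subsection{Proof of Theorem \ref{t:real}}

Take $\beta$ so small that $t/\sigma\leq\epsilon$. Write $w_q(g)=\E^{\I\theta_q(g)}$ and put $x_q=(0,\theta_q/\beta,0)$, so that $\E^{\I v(\nu)\cdot x_q}=w_q^\nu$. Let
\[
\Lambda=\{x:x\cdot\gamma\in2\pi\Z,\ \forall\gamma\in\Gamma\},\qquad X=\{x_1,\dots,x_R\}+\Lambda .
\]
Give each point the weight $\operatorname{covol}(\Lambda)/R$. The cosets are distinct because the $w_q$ are, so $X$ is regular.

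\textit{The sampling inequality.} Let $\mathcal Q$ be a fundamental cell of $\Gamma$. For $f\in\rB(\cB^d)$ and $x\in\R^d$, Parseval's identity on $\mathcal Q$ gives
\begin{equation}\label{period}
\operatorname{covol}(\Lambda)\sum_{y\in\Lambda}|f(x+y)|^2=\frac1{(2\pi)^d}\int_{\mathcal Q}\Big|\sum_{\gamma\in\Gamma}\hat f(\omega+\gamma)\E^{\I\gamma\cdot x}\Big|^2\D\omega .
\end{equation}
Average this over $x=x_q$. For each $\omega$, only those $\gamma$ in a unit ball contribute. The averaged integrand is thus a Hermitian form in the values $\hat f(\omega+\gamma)$, with matrix $(\Av w_q^{\nu-\nu'})_{\nu,\nu'\in\mathcal C}$ and $\mathcal C$ as in Lemma \ref{l:lattice}.

If $\#\mathcal C\leq C_0$, the eigenvalues are $1+o(1)$ by Lemma \ref{l:phases}(ii). Otherwise the matrix is a principal submatrix of the one in Lemma \ref{l:phases}(iii). Therefore \eqref{samp} holds on $\rB(\cB^d)$ with
\[
A=\kappa_1^2-o(1),\qquad B=1+o(1).
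\]
In particular, $A/B\geq\kappa^2$ for large $r$.

\textit{Part (a).} Consider the $\Lambda$-periodic function $F(x)=N^{-1/2}\sum_g\E^{\I v_g\cdot x}$. For $y\in\R^m$,
\begin{equation}\label{restrict}
F\big(x_q+(y/\sigma,0,0)\big)=F_q(y).
\end{equation}
Let $\phi_q$ vanish to order at least $k+1$ at $s_q\in[-t,t]$. Move the whole coset of $x_q$ by $(s_qu_q/\sigma,0,0)$. This defines an $\epsilon$-perturbation $\tilde X$.

The tensors $v_g^{\otimes j}-(\sigma\omega_g,0,0)^{\otimes j}$ are orthogonal for different $g$, and have squared norm $(\sigma^2+\beta^2)^j-\sigma^{2j}\leq j\beta^2$. By Lemma \ref{l:phases}(iv), it follows that
\[
|\nabla^jF(\tilde x_q)|\leq|\nabla^jF_q(s_qu_q)|+\beta\sqrt j\leq\beta\sqrt j+o(1),\qquad j\leq k.
\]
Let $H\in\rB(\delta\cB^d)$ with $\|H\|=1$, and put $f=FH$. The $v_g$ are distinct and lie in the open unit ball. So $f\in\rB(\cB^d)$ and $\|f\|=1$ for small $\delta$. For small $\delta$, \eqref{period} also gives
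\[
\operatorname{covol}(\Lambda)\sum_{y\in\Lambda}|\nabla^iH(x+y)|^2\leq\delta^{2i},\qquad x\in\R^d,\ i\geq0.
\]
By Leibniz's rule, $\|\nabla^jf\|_{\tilde X}\leq\max_q|\nabla^jF(\tilde x_q)|+O(\delta)$ as $\delta\to0$. Taking first $r$ large and then $\delta$ small, we get $S_k(f;\tilde X)\leq3\beta^2$. This proves (a), provided $\beta$ was chosen with $3\beta^2<\eta\kappa_1^2$. The choice of $r$ does not depend on $d\geq m+N$.

\textit{Part (b).} Since $\operatorname{Re}\zeta_q=\pm1/\sqrt2$, Lemma \ref{l:phases}(iv) gives $\operatorname{Re}F_q(su_q)=\pm\phi(s)/\sqrt2+o(1)$. For large $r$ this function changes sign on $[0,t]$, so it has a zero $s_q$ there. Define $\tilde X$ as before, using these $s_q$. By \eqref{restrict} and periodicity, $\operatorname{Re}F$ vanishes on $\tilde X$. For small $\delta$, the function $f=H\operatorname{Re}F$ is a nonzero element of $\rB(\cB^d)$ that vanishes on $\tilde X$. \qed

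\section{Conclusions}

For fixed $A/B<1$, measuring $k$ derivatives compensates for displacements of a set of sampling up to $k/2+O(k^{1/3})$, and no more if the bounds are to be uniform in the dimension. When arbitrary derivative weights are allowed, the radius in \cite{AGH} is already the best dimension-free one, even for the Euclidean ball.

Three questions remain open. First, for $k\geq1$ our examples make the lower frame bound arbitrarily small, and we do not know whether it can vanish at the same radius. Second, the examples reach every ratio $A/B<1$, but we have not treated exactly tight frames. Third, the slope is at least $1$ in fixed dimension and equals $1/2$ uniformly in the dimension. It would be interesting to find it when $d$ is proportional to $k$.

\end{document}
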